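# WHEN CAPACITY CONTROLS AUDITING: A RESOLUTION THRESHOLD AT $2-3H^{-2/3}+O(1/H)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Occupancy Rashomon capacity measures how many total-variation balls of radius $1/H$ cover the occupancies of a deployment class, where $H$ is the effective horizon. We ask at which accuracy $c/H$ the capacity and horizon alone bound the number of exact state queries needed to audit a policy in a known finite MDP. For integer $H\ge100$, the answer changes at $c=2-3H^{-2/3}+O(1/H)$. Below this threshold, classes of optimal deterministic policies with capacity $O(\log^2H)$ can require $\Omega_H(\sqrt{|\mathcal S|})$ queries, in MDPs whose action sets grow with the state space. For $c\le2-2H^{-1/2}-3/H$, one bit of capacity suffices for this lower bound. Above the threshold, the query count is at most linear in capacity and independent of the size of the MDP, with a coefficient exponential in $H$ up to logarithmic factors in the exponent. The upper bound also gives hypothesis selection for occupancies with a factor strictly below 2, the optimal factor from samples.

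## 1 INTRODUCTION

An auditor who knows that a deployed policy lies near one of a few occupancy measures might expect a short audit. Anonymous (2027) studies this question through occupancy Rashomon capacity and proves that a separated family of $M$ policies with $b$-sparse signatures requires $\Omega(M/b)$ exact queries. The hidden-branch example realizing that bound has $H=16M$, so it can be audited with at most $H/16$ queries. How much harder can auditing be when both the horizon and the capacity are fixed?

We show that it can be arbitrarily harder. At horizon 100, a class with one bit of capacity can require $\Omega(\sqrt{|\mathcal S|})$ exact queries, even if the auditor is allowed 1.77 times the covering radius. We then determine how much additional error removes this obstruction. The critical multiple of the radius is

$$2-3H^{-2/3}+O(1/H).$$

For covers with $2\le N\le H^{1/3}$ balls and audits at arbitrarily high confidence, the critical multiple is $2-\Theta((NH)^{-1/2})$. Up to $O(1/H)$, the threshold stops depending on capacity after about $\frac13\log_2H$ bits.

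The horizon enters because concealment has a cost. An auditor can sample the paths that are expected to lead to a state and check whether the policy follows them. It can therefore see mass leaving an expected route. It cannot efficiently find mass that arrives through an unexpected action somewhere else. However, each unexpected action itself takes up a $1/H$ share of the occupancy it redirects, and this share counts against the covering radius. Our construction combines visible removals with concealed arrivals. Our upper bound shows that, for $N\ge H^{1/3}+1$, no MDP does better by more than $O(1/H)$ in the factor.

## 2 RELATED WORK

We use the capacity and query model of Anonymous (2027), which also appear in Shihab et al. (2026). The lower bounds there concern separated candidates, whereas ours uses variation inside each covering ball. Their verification upper bound assumes a $1/(2H)$-cover whose representatives agree exactly with the deployed policies on a separating query set. For $H\ge100$, Theorem 7 needs only the cover.

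Hypothesis selection asks for error $c\cdot\mathrm{OPT}+\epsilon$ from samples, where $\mathrm{OPT}$ is the distance to the nearest of $N$ candidates. The best factor with domain-independent sample size is 2 (Chan et al., 2014; Bousquet et al., 2019). Following Bousquet et al. (2021), both Kale et al. (2026) and Aamand et al. (2026) attain it with $O(\epsilon^{-2}\log(N/\delta))$ samples. Simulating rollouts therefore gives audits at every factor above 2. At the other extreme, samples together with pointwise probability evaluations allow distances to be estimated, which gives factor 1 (Canonne & Rubinfeld, 2014). Policy queries lie between these models, and neither result determines their threshold.

Several ingredients are borrowed. Hiding nonuniformity until a collision occurs is the idea behind the lower bounds of Chan et al. (2014) and Bousquet et al. (2019). It does not suffice by itself here, because an auditor can deliberately query states that feed the same destination. Pricing total mass and then optimizing each coordinate separately appears in Kale et al. (2026). Rajaraman et al. (2020) split occupancy into a computable part and a remainder for imitation learning with known transitions. We also use truncated importance sampling (Ionides, 2008) and the information chain-rule argument familiar from Yang & Barron (1999).

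## 3 OCCUPANCY AUDITING AT A COARSER RESOLUTION

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, and discount $\gamma=1-1/H$. Run a stationary policy $\pi$ until an independent time $T$ with $\Pr(T=i)=(1-\gamma)\gamma^i$. The resulting *stopped trajectory* consists of state-action pairs $x_0,\dots,x_T$, and the occupancy $d^\pi$ is the law of $x_T$.

We write $u_+=\max(u,0)$, $u\wedge v=\min(u,v)$, and $|y|$ for the total mass of a nonnegative vector. For distributions,

$$\mathrm{TV}(d,y)=|(d-y)_+|=1-|d\wedge y|.$$

**Definition 1** (Capacity; Anonymous, 2027)**.** *The capacity of a deployment class is $\log_2$ of the least number of closed TV balls of radius $1/H$ that cover its near-optimal occupancies. The centers are arbitrary distributions on $\mathcal S\times\mathcal A$.*

The auditor knows the MDP and the class, and the deployed policy is a near-optimal member of the class. An exact query at any chosen state $s$ returns $\pi(\cdot\mid s)$. The auditor may be adaptive and randomized, and its computation is unrestricted.

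**Definition 2** (Resolution threshold)**.** *An audit succeeds at factor $c$ if it outputs a distribution $\widehat d$ with $\mathrm{TV}(\widehat d,d^\pi)\le c/H$. The factor is attainable for $(H,N)$ if, for every $\delta>0$, one finite query budget gives worst-case success probability $1-\delta$ in every MDP of horizon $H$ and every class of capacity at most $\log_2N$. Let $c^\star(H,N)$ be the infimum of the attainable factors.*

Define

$$\Lambda_H(N)=\min_{0<x\le N}\left(\frac{2}{\sqrt{xH}}+\frac xH\right)=\begin{cases}2/\sqrt{NH}+N/H,&N\le H^{1/3},\\ 3H^{-2/3},&N\ge H^{1/3}.\end{cases}\tag{1}$$

**Theorem 3** (Resolution threshold)**.** *For all integers $H\ge100$ and $N\ge2$,*

$$2-\Lambda_H(N-1)-\frac2H\ \le\ c^\star(H,N)\ \le\ 2-\Lambda_H(N)+\frac{13}H .$$

*In particular, $c^\star(H,N)=2-3H^{-2/3}+O(1/H)$ uniformly over $N\ge H^{1/3}+1$.*

The first inequality follows from Theorem 4(a). The second follows by applying Theorem 7 to the centers of a cover.

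## 4 BELOW THE THRESHOLD: A REFILLED-TARGET MDP

**Theorem 4** (Unbounded cost at fixed capacity)**.** *Fix integers $H\ge100$ and $N\ge2$. There is $\kappa_H>0$ such that each statement below holds for some arbitrarily large MDPs of horizon $H$. These MDPs have deterministic transitions, a random initial state, $|\mathcal A|\le|\mathcal S|$, and a deployment class of optimal deterministic policies.*

*(a) The capacity is at most $\log_2N$, and every auditor using at most $\kappa_H\sqrt{|\mathcal S|}$ exact queries fails at factor $2-\Lambda_H(N-1)-2/H$ with probability at least $3/(4N)$ on some policy.*

*(b) The capacity is $O(\log^2H)$, and every such auditor fails at factor $2-3H^{-2/3}-2/H$ with probability at least $1/2$ on some policy.*

Anonymous (2027) requires factor 1 and success probability $2/3$. Part (a) with $N=2$ rules out that success probability even at factor $2-2H^{-1/2}-3/H\ge1.77$. Part (b) shows that, when all capacities are allowed, requiring only probability $2/3$ leaves the threshold at $2-3H^{-2/3}+O(1/H)$.

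### 4.1 The construction

Take integers $R,k\ge2$ and $m,\Gamma\ge1$, and put

$$\alpha=1/R,\quad\beta=1-\alpha,\quad h=k-1,\quad g=H-1,\quad f=\gamma\beta,\quad p=1-f .$$

Then

$$Hf=g\beta,\qquad Hp=1+g\alpha=H\alpha+\beta.\tag{2}$$

Assume $k\le Hp$, and let $n$ be a large multiple of $HRk\Gamma$.

**States and actions.** There are $m$ blocks, each with $R$ regions of $n$ *targets*. Each target owns $h$ *home contexts*. There are also $fmRn$ *free contexts* and one idle state. Actions are indexed by targets, and action $t$ at any context leads to target $t$. The targets and the idle state are absorbing. All our policies take one fixed action at these states, so we identify each with its state-action pair. Every reward is one.

**Initial distribution.** Set

$$w=\frac1{Hp(h+g\beta)},\qquad\omega=\frac w{mRn}.$$

Each context has initial probability $H\omega$, and the idle state receives the rest. By Equation 2, the total context probability $Hw(h+f)$ is at most one exactly when $k\le Hp$. A context and its chosen action have occupancy $\omega$. A target chosen by $z$ contexts has occupancy $g\omega z$.

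**Policies.** A *marking* selects one region in each block. Fix a set $\mathcal J$ of markings such that a uniform $J\in\mathcal J$ selects a uniform region in every block. Draw $J$ uniformly. In each region, independently arrange the following labels uniformly at random, in exactly the stated proportions. A label consists of a status, *kept* or *emptied*, and a *load*.

| Region | Kept targets (fraction $f$) | Emptied targets (fraction $p$) |
|---|---|---|
| Marked | load $\Gamma$ on a $1/\Gamma$ fraction, otherwise 0 | load $h$ |
| Unmarked | load 1 | load $k$ on an $h/k$ fraction, otherwise 0 |

The home contexts of a kept target choose that target. All other contexts are *movers*. The number of movers and the total load both equal $(f+ph)mRn$. Assign the movers uniformly at random, subject to each target receiving exactly its load. The deployment class consists of all policies that can arise.

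An auditor can learn a target's status from its home contexts. However, the mean load is 1 on kept targets and $h$ on emptied targets in both rows of the table. The marking therefore remains concealed until the auditor encounters a collision.

### 4.2 Geometry and concealment

For a distribution $y$, let $\Phi_J(y)$ be the expectation of $|y\wedge d^\pi|$ given the marking $J$, omitting the state-action pairs of movers.

**Lemma 5** (Geometry)**.** *The class has capacity at most $\log_2|\mathcal J|$. Every distribution $y$ satisfies*

$$\mathbb E_J\Phi_J(y)\le1-\frac{c_0}H+\frac1\Gamma,\qquad c_0=2-\frac pk-\frac{R-1}H-\frac h{g\beta}.\tag{3}$$

**Lemma 6** (Concealment)**.** *Fix all parameters except $n$. Consider a deterministic auditor making $q$ queries, where $1\le q\le\sqrt n$. The law of $(J,\widehat d)$ is within $O(q^2/n)$ in TV of a product law with $J$ uniform. Moreover,*

$$\mathbb E\Big|\,|\widehat d\wedge d^\pi|-\Phi_J(\widehat d)\Big|=O\big(\sqrt{q/n}\big).$$

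For large $R$, the three losses in Equation 3 are approximately $1/(Rk)$, $R/H$, and $k/H$. They balance at $R\approx k\approx H^{1/3}$, which explains both the exponent $2/3$ and the constant 3. Appendix A proves the two lemmas and Theorem 4.

## 5 ABOVE THE THRESHOLD: AUDITING FROM A COVER

**Theorem 7** (Selection with exact policy queries)**.** *Let $H\ge100$, $N\ge2$, and $\epsilon,\delta\in(0,1/2)$, and put $c_+=2-\Lambda_H(N)+13/H$. For every known finite MDP of horizon $H$ and all distributions $q_1,\dots,q_N$ on $\mathcal S\times\mathcal A$, there is an auditor using at most*

$$\exp\!\big(O(H\log^2(H/\epsilon))\big)\cdot\log N\cdot\log(1/\delta)$$

*exact queries such that, for every stationary policy $\pi$, with probability at least $1-\delta$,*

$$\mathrm{TV}(\widehat d,d^\pi)\le c_+\min_j\mathrm{TV}(q_j,d^\pi)+\epsilon .$$

We have $c_+<2$, since $3H^{-2/3}>13/H$ for $H\ge100$. In particular, a $1/(2H)$-cover of size $N$ permits an audit at radius $1/H$ with $O_H(\log N)$ queries.

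The proof first treats a policy drawn from a known prior. We design an experiment such that either it carries information about the nearest center, or a good estimate is already available. Only $\ln N$ nats of such information exist, so the first case cannot persist. A minimax argument then removes the prior.

### 5.1 What local queries can evaluate

Fix $\zeta\in(0,1/2)$, and set $L=\lceil H\ln(1/\zeta)\rceil$ and $K=\zeta^{-2L}$. Let $\nu$ be a finitely supported prior on policies, and let $J=J(\pi)$ index a center nearest to $d^\pi$. Put $\bar d=\mathbb E_\nu d^\pi$. From now on, pairs $x$ range over the support of $\bar d$.

Since $\bar d$ satisfies the linear flow equations, it is the occupancy of the policy $\bar\pi(a\mid s)=\bar d(s,a)/\sum_{a'}\bar d(s,a')$, defined arbitrarily at states of zero mass. Every trajectory possible under a policy in the support of $\nu$ is also possible under $\bar\pi$.

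Call $(s,a)$ a *jump* of $\pi$ if $\pi(a\mid s)>\zeta^{-2}\bar\pi(a\mid s)$. Define three quantities, all depending on $\pi$:

- $\xi$ is the $d^\pi$-mass of the jumps.
- $d^\circ$ is $d^\pi$ with its jump coordinates set to zero.
- $v(x)$ is the probability under $\pi$ that $x_T=x$, that $T<L$, and that none of $x_0,\dots,x_T$ is a jump.

They satisfy

$$\bar d(\text{jumps of }\pi)\le\zeta^2,\qquad v\le d^\circ,\qquad|d^\circ-v|\le(H-1)\xi+\zeta.\tag{4}$$

For the first bound, sum $\bar\pi(a\mid s)\le\zeta^2\pi(a\mid s)$ over jumps, weighted by the state marginal of $\bar d$. The second is immediate. For the third, a stopped trajectory contains $H\xi$ jumps in expectation, so $|d^\pi-v|\le H\xi+\gamma^L$. Exactly $\xi$ of this mass lies on jump coordinates.

The vector $v$ can be estimated at any chosen pair $x$. Using the known MDP, draw a stopped $\bar\pi$-trajectory conditioned on $x_T=x$. With at most $L$ queries, compute

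$$\mathbf 1\{T<L,\ \text{no jump}\}\prod_{i=0}^T\frac{\pi(a_i\mid s_i)}{\bar\pi(a_i\mid s_i)}.$$

This variable lies in $[0,K]$ and has mean $v(x)/\bar d(x)$. Let $W_x$ be the average of $\lceil K^2/\zeta^2\rceil$ independent copies. Then

$$\mathbb E\big[\,|W_x-v(x)/\bar d(x)|\ \big|\ \pi\big]\le\zeta.\tag{5}$$

The **experiment for $\nu$** has two parts, each using fresh randomness:

1. Draw $X\sim\bar d$ and record $(X,W_X)$.
2. Draw $X'\sim d^\pi$ by simulating a stopped trajectory. Record $X'$, whether it is a jump, and $W_{X'}$.

Let $t_j$ be the TV distance between the law of the record given $J=j$ and its unconditional law. Put $t(\nu)=\mathbb E\,t_J$.

### 5.2 Estimation when the experiment is uninformative

The main step concerns a single coordinate. In the next lemma, $Z$ represents its occupancy, $W$ the part that can be evaluated, and $c_j$ the value at center $j$.

**Lemma 8** (One-coordinate inequality)**.** *Let $H\ge100$, $0<\alpha<1$, $\lambda=1-\alpha$, and $\eta=1/(\alpha H)\le\vartheta\le1$. There are $A,B\ge0$, depending only on $\alpha$ and $H$, that satisfy*

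$$A+B\le\frac{1+6/H}{1+\eta+2\sqrt{\alpha/H}}\tag{6}$$

*and have the following property. Let $(W,Z)$ and finitely many $(W_j,Z_j)$ be finitely supported random pairs in $[0,K]\times[0,\infty)$, and let $c_j\in[0,K]$. Define*

$$\begin{aligned}e_j&=K\sum_u\big|\Pr(W_j=u)-\Pr(W=u)\big|+\sum_u\big|\mathbb EZ_j\mathbf 1_{W_j=u}-\mathbb EZ\mathbf 1_{W=u}\big|+\mathbb E(W_j-Z_j)_+,\\ \ell_j(y)&=\vartheta\,\mathbb E(Z_j-y)_++(1-\vartheta)\,\mathbb E\big(Z_j-(y\wedge c_j)\big)_+,\\ \sigma_j&=A\,\mathbb E(Z_j-c_j)_++B\,\mathbb E(c_j-Z_j)_++\tfrac AH\,\mathbb E|Z_j-W_j|+4\sqrt H\,e_j.\end{aligned}$$

*Then some $y\in[\min_jc_j,\max_jc_j]$ satisfies $\ell_j(y)+\lambda y\le\ell_j(c_j)+\lambda c_j+\sigma_j$ for every $j$.*

The multiplier $\lambda$ prices the mass of the output. The coefficient $A/H$ offsets the factor $H-1$ in Equation 4. Summing over coordinates and normalizing gives the following estimate.

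**Lemma 9** (Bayes estimate)**.** *For every finitely supported prior $\nu$, some distribution $y_\nu$ satisfies*

$$\mathbb E_\nu\mathrm{TV}(d^\pi,y_\nu)\le c_+\,\mathbb E_\nu\mathrm{TV}(d^\pi,q_J)+18\sqrt H\,\big(\zeta+Kt(\nu)\big).$$

Appendix B proves both lemmas.

*Proof of Theorem 7.* Take $\zeta=\epsilon/(37\sqrt H)$. Round every oracle response to a fixed finite $\zeta/H$-net of action distributions. Coupling stopped trajectories shows that rounding moves the occupancy by at most $\zeta$. At an additive cost of $(1+c_+)\zeta\le3\zeta$, we may therefore assume that $\pi$ belongs to a known finite set.

Fix a prior $\nu_0$ on that set. Repeatedly run the experiment for the current posterior $\nu_i$ and update on its record. The records together carry at most $\ln N$ nats about $J$. The chain rule, Pinsker's inequality, and Jensen's inequality give

$$2\sum_{i<I}\big(\mathbb E\,t(\nu_i)\big)^2\le\ln N\qquad\text{for every }I.$$

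Hence some deterministic $i<\lceil K^2\zeta^{-2}\ln N\rceil$ has $\mathbb E\,t(\nu_i)\le\zeta/K$. Stop there and output $y_{\nu_i}$. By Lemma 9, the excess error

$$\mathrm{TV}(\widehat d,d^\pi)-c_+\min_j\mathrm{TV}(q_j,d^\pi)$$

has expectation at most $36\sqrt H\zeta$.

One experiment uses at most $2L\lceil K^2/\zeta^2\rceil+H$ queries in expectation. Abort with an arbitrary output at $1/\zeta$ times the resulting bound on the expected total. This adds at most $\zeta$ to the expected error and gives a query budget independent of $\nu_0$.

For auditors with this budget, the vectors of expected excess errors, indexed by policies, form a bounded convex set. We have shown that every prior assigns some such vector an average of at most $(36\sqrt H+1)\zeta$. By the separating hyperplane theorem, the closure of the set contains a vector with every coordinate at most this value. Thus one auditor has expected excess at most $(36\sqrt H+2)\zeta$ for every policy.

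Average the outputs of $\lceil\zeta^{-2}\ln(1/\delta)\rceil$ independent runs. By convexity of TV and Hoeffding's inequality, the excess is at most $(36\sqrt H+3)\zeta$ with probability at least $1-\delta$. Including rounding, it is at most $\epsilon$. The query count follows from $K=\exp(O(H\log^2(H/\epsilon)))$. □

## 6 DISCUSSION AND CONCLUSION

At the radius used to define it, occupancy capacity gives no upper bound on auditing cost, even at a fixed horizon. A bound independent of the MDP appears once the permitted error exceeds $2-3H^{-2/3}+O(1/H)$ times that radius. Exact action probabilities thus improve on the factor available from occupancy samples, by an amount that vanishes as the horizon grows.

Three questions remain open. For small $N$, the two sides of Theorem 3 involve $N-1$ and $N$, so the leading constant of $2-c^\star$ at fixed $N$ is undetermined. The auditor of Theorem 7 is obtained by minimax, and we do not know whether polynomially many queries in $H$ can reach the same factor. Finally, the hard instances have many actions, and the theorems do not give the optimal dependence of the cost on $|\mathcal A|$ below the threshold.

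## REFERENCES

Anders Aamand, Maryam Aliakbarpour, Justin Y. Chen, Sandeep Silwal, Ria Stevens, and Liang-Yu Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.

Anonymous. When occupancy multiplicity makes auditing hard: A conditional query lower bound. Under review at ICLR, 2027.

Olivier Bousquet, Daniel Kane, and Shay Moran. The optimal approximation factor in density estimation. In *COLT*, 2019.

Olivier Bousquet, Mark Braverman, Klim Efremenko, Gillat Kol, and Shay Moran. Statistically near-optimal hypothesis selection. In *FOCS*, 2021.

Clément Canonne and Ronitt Rubinfeld. Testing probability distributions underlying aggregated data. In *ICALP*, 2014.

Siu-On Chan, Ilias Diakonikolas, Rocco Servedio, and Xiaorui Sun. Near-optimal density estimation in near-linear time using variable-width histograms. In *NeurIPS*, 2014.

Edward Ionides. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17(2), 2008.

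Satyen Kale, Amirreza Shaeiri, and Kunal Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

Nived Rajaraman, Lin F. Yang, Jiantao Jiao, and Kannan Ramchandran. Toward the fundamental limits of imitation learning. In *NeurIPS*, 2020.

Ibne Farabi Shihab, Sanjeda Akter, and Anuj Sharma. Auditing near-optimal policies can be exponentially hard: Conditional query lower bounds via occupancy Rashomon capacity. arXiv:2606.00414, 2026.

Yuhong Yang and Andrew Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5), 1999.

## A LOWER-BOUND PROOFS

### A.1 Covering radius and overlap

*Proof of Lemma 5.* A *home pair* is a home context together with the action leading to its own target. Define $q_J$ to put mass $\omega$ on every home pair, $g\omega h$ on each target in a marked region, and $g\omega k$ on every other target. By Equation 2, these masses sum to

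$$w\big(h+g(h+\beta)\big)=Hw(h+f).$$

Giving the idle state its true mass therefore makes $q_J$ a distribution.

An occupancy with marking $J$ exceeds $q_J$ only on mover pairs and on the kept targets of load $\Gamma$ in marked regions. Since $f(1+g\alpha)=pg\beta$,

$$\mathrm{TV}(d^\pi,q_J)\le w(f+ph+g\alpha f)=wp(h+g\beta)=1/H .$$

This proves the capacity bound.

Put $\lambda=\beta(1-p/k)$. The assumption $k\le Hp$ gives $\lambda\le f$. Averaged over $J$ and the labels, the number $z$ of contexts choosing a fixed target satisfies

$$\Pr(z>u)=\lambda+\alpha\quad(0\le u<h),\qquad\Pr(z>u)\le\lambda+1/\Gamma\quad(u\ge h).$$

Integrating these tail probabilities, a target $x$ contributes at most $(\lambda+1/\Gamma)y(x)+g\omega h\alpha$ to $\mathbb E_J\Phi_J(y)$. A home pair contributes $f\cdot(y(x)\wedge\omega)\le\lambda y(x)+(f-\lambda)\omega$. The idle state contributes at most $\lambda y(x)+(1-\lambda)(1-Hw(h+f))$. Summing,

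$$\begin{aligned}1+\frac1\Gamma-\mathbb E_J\Phi_J(y)&\ge w\big[(1-\lambda)H(h+f)-gh\alpha-h(f-\lambda)\big]\\&=w\big[ph+g\alpha\beta+g\beta p(h+\beta)/k\big]\\&=w\big[p(h+g\beta)+g\alpha\lambda\big].\end{aligned}$$

The equalities use $1-\lambda=\alpha+\beta p/k$, $Hf=g\beta$, and $h+\beta=k-\alpha$. Because $p/\alpha=1+(R-1)/H$, the last expression equals

$$\frac1H\left[1+\frac{1-p/k}{\big(1+(R-1)/H\big)\big(1+h/(g\beta)\big)}\right]\ge\frac{c_0}H.\qquad\square$$

### A.2 Adaptive queries

*Proof of Lemma 6.* We may assume that $n$ is large and that all queries are to distinct contexts. Strengthen the oracle as follows. At a home context, it reports the owner's status. At a mover, it reports the destination and the destination's status. These reports determine the ordinary response.

Call a target *touched* once its status has been reported. At most $2q$ targets are touched. The *full history* consists of the strengthened transcript, the marking $J$, and the loads of the touched targets.

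Given the full history, the unused labels in each region are arranged uniformly on its untouched targets, independently across regions. Indeed, every such arrangement leaves the same number of unqueried movers and the same multiset of unfilled loads. It therefore admits the same number of consistent assignments. Given the labels as well, the unqueried movers are matched uniformly to the unfilled units of load.

In every region, marked or not, untouched kept targets carry $fn-O(q)$ units of load and untouched emptied targets carry $phn-O(q)$. Touched targets carry $O(q)$ units in total. Consequently, the next response is within $O(q/n)$ in TV of the following rule:

- An untouched owner is kept with probability $f$.
- A mover chooses a uniform region and then a uniform untouched target in it. That target is kept with probability $f/(f+ph)$.

This rule depends only on the transcript. Coupling the $q$ responses to it proves the first claim.

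For the second claim, condition on the final full history, which fixes $J$ and $\widehat d$. Queried movers contribute at most $q\omega=O(q/n)$ to $|\widehat d\wedge d^\pi|$. Loads are bounded and $\Theta(n)$ movers remain, so any given unqueried context is a mover with any given destination with probability $O(1/n)$. Since $|\widehat d|=1$, unqueried movers contribute $O(1/n)$ in expectation.

The rest of the overlap is the fixed idle contribution plus one term for each target, which includes its home pairs if it is kept. Each term depends only on that target's label and lies in $[0,O(1/n)]$. Touched targets contribute $O(q/n)$. For any one or two untouched targets, the conditional law of their labels is within $O(q/n)$ of the product of their original marginals given $J$. The sum therefore has conditional mean $\Phi_J(\widehat d)+O(q/n)$ and conditional variance $O(q/n)$. This proves the second claim. □

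### A.3 Choice of parameters

*Proof of Theorem 4.* For (a), let $x=\min(N-1,\lceil H^{1/3}\rceil)$. For (b), use the same formulas with $N=\lceil H^{1/3}\rceil+1$. Set

$$R=x+1,\qquad k=\big\lceil\sqrt{\alpha\beta g}\,\big\rceil,\qquad\Gamma=10H^2 .$$

Since $\alpha H\ge H/(H^{1/3}+2)\ge15$, we have $3\le k\le\sqrt{\alpha H}+1\le\alpha H\le Hp$. Using $p=\alpha+\beta/H$, $\alpha/\beta=1/x$, and $2/\sqrt g-2/\sqrt H\le g^{-3/2}\le0.11/H$,

$$2-c_0\le\frac2{\sqrt{xg}}+\frac xH+\frac1{3H}\le\frac2{\sqrt{xH}}+\frac xH+\frac1{2H}\le\Lambda_H(N-1)+\frac3{2H}.\tag{7}$$

In the last step, rounding $H^{1/3}$ upward costs at most $1/H$.

For (a), take $m=1$ and all $R\le N$ markings. For every fixed $y$, the event $\Phi_J(y)\le\mathbb E_J\Phi_J(y)$ has probability at least $1/R$.

For (b), choose the least $d$ such that $m=2^d-1\ge100H^4$. Index the blocks by the nonempty sets $E\subseteq[d]$. Each $u\in\mathbb Z_R^d$ defines a marking that selects region $\sum_{i\in E}u_i$ in block $E$. The capacity is at most $d\log_2R=O(\log^2H)$. The selected regions are uniform and pairwise independent, since of two distinct sets one contains an index missing from the other.

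In this case $\Phi_J(y)$ is a constant plus $m$ pairwise independent terms in $[0,1/m]$. Its variance is at most $1/(4m)$. By Chebyshev's inequality, $\Phi_J(y)\le\mathbb E_J\Phi_J(y)+1/\Gamma$ with probability at least $3/4$.

Lemmas 5 and 6 now show that every deterministic auditor has

$$\mathrm{TV}(\widehat d,d^\pi)\ge\frac{c_0}H-\frac3\Gamma>\frac{2-\Lambda_H(N-1)-2/H}H$$

with probability at least $1/R$ in (a), or $3/4$ in (b), less $O_H(q^2/n+\sqrt{q/n})$. All parameters other than $n$ are bounded in terms of $H$, and $|\mathcal S|=\Theta_H(n)$. Taking $\kappa_H$ small and $n$ large gives the stated probabilities. Averaging over internal randomness extends the bound to randomized auditors, and some policy has at least the average failure probability. □

## B UPPER-BOUND PROOFS

### B.1 The one-coordinate inequality

*Proof of Lemma 8.*

**Constants.** Let $\rho$ be the positive root of $\rho^2+3\rho\sqrt\eta=1+3\eta$. Since $\eta\le1$, we have $1-\frac32\sqrt\eta\le\rho\le1$. Put

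$$a=\frac1{1+\eta-\alpha\rho\sqrt\eta},\qquad A=a\lambda,\qquad B=a\alpha\rho^2 .$$

Then $1/(1+\eta)\le a\le4/3$. Let $V=\eta+2\sqrt{\alpha/H}$, so that $V\ge3H^{-2/3}\ge6/H$ by Equation 1. Using $\alpha\eta=1/H$,

$$1-A-B=a\big(\eta+2\alpha\rho\sqrt\eta-3/H\big)\ge\frac{V-6/H}{1+V}.$$

This is Equation 6.

**Reduction to two centers.** Each $\ell_j$ is convex. The values $y\in[\min_jc_j,\max_jc_j]$ satisfying the $j$th inequality therefore form a closed interval containing $c_j$. Finitely many pairwise intersecting intervals have a common point. Suppose, for a contradiction, that the intervals of two centers $c_1<c_2$ are disjoint.

For $j=1,2$, rescale to

$$z_j=\frac{Z_j-c_1}{c_2-c_1},\qquad w_j=\frac{W_j-c_1}{c_2-c_1},$$

and divide $\ell_j,\sigma_j,e_j$ by $c_2-c_1$. The centers become 0 and 1. Write $\psi(z)=\min(1,z_+)$ and

$$e=e_1+e_2,\quad S=\mathbb E\psi(z_1),\quad s=1-\mathbb E\psi(z_2),\quad P=\mathbb E(z_1)_+,\quad D=\max(1-P,s)\in[0,1].$$

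Some $\theta\in(0,1)$ lies outside both intervals. Convexity gives $\sigma_1<\theta(\lambda-\vartheta S)$ and $\sigma_2<(1-\theta)(\alpha-s)$. Both $\lambda-\vartheta S$ and $\alpha-s$ are therefore positive, and

$$F:=\frac{\sigma_1}{\lambda-\vartheta S}+\frac{\sigma_2}{\alpha-s}<1.\tag{8}$$

The definition of $e_j$ shows that $|\mathbb Ez_1-\mathbb Ez_2|\le e$ and $|\mathbb E(z_1-w_1)-\mathbb E(z_2-w_2)|\le e$. Since $(1-z)_+$ dominates both $1-z$ and $1-\psi(z)$,

$$\mathbb E(1-z_2)_+\ge D-e.\tag{9}$$

**A lower bound on concealed mass.** We claim that, for every real $k\in[0,\sqrt H]$,

$$\min_{j=1,2}\mathbb E|z_j-w_j|\ge U(k)-2\sqrt H\,e,\qquad U(k)=1-S-2D+2kD-k^2s.\tag{10}$$

For $b\ge0$, define

$$\tau(w)=\big(2b-(-w)_+\big)_+\in[0,2b],\qquad G(w,z)=\psi(w)+\tau(w)z .$$

Whenever $z\ge w$,

$$\psi(z)+2bz_+-G(w,z)\ge0,\tag{11}$$

$$z-w+b^2-(1+b)^2\psi(z)+G(w,z)\ge0.\tag{12}$$

Equation 11 follows from monotonicity of $\psi$ and $0\le\tau\le2b$. For $w\ge0$, the left side of Equation 12 is a sum of nonnegative terms:

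$$[z-w-\psi(z)+\psi(w)]+2b[z-\psi(z)]+b^2[1-\psi(z)].$$

For $w<0$, it is increasing in $z$ on $[w,0]$ and on $[1,\infty)$, and affine on $[0,1]$. Its values at $z=w$ and $z=1$ are $b^2-\tau(w)|w|$ and $\tau(w)+|w|-2b$. Both are nonnegative, which proves Equation 12.

Both left sides have slope at most $1+2b$ in $z$. For arbitrary $w$ and $z$, they are therefore at least $-(1+2b)(w-z)_+$.

In the original variables, $(c_2-c_1)G$ is a function of $W$ bounded in absolute value by $(1+2b)K$, plus $Z$ times a function of $W$ bounded by $2b$. Thus $|\mathbb EG(w_1,z_1)-\mathbb EG(w_2,z_2)|$ is at most $1+2b$ times the contribution of the first two terms of $e_1$ and $e_2$.

Add the expectation of Equation 11 under pair 1 to that of Equation 12 under pair 2. This gives

$$\mathbb E(z_2-w_2)\ge1-S+2b(1-P)-(1+b)^2s-(1+2b)e .$$

The same bound holds for $\mathbb E(z_1-w_1)$ after subtracting a further $e$. If $k\ge1$ and $D=1-P$, taking $b=k-1$ proves Equation 10. Otherwise $k<1$ or $D=s$, so

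$$U(k)-U(1)=2(k-1)(D-s)-(k-1)^2s\le0,$$

and taking $b=0$ proves it.

**The contradiction.** We bound the contributions to $F$ separately. Since $\vartheta\ge\eta$, $P\ge1-D$, and $S\le1$,

$$\frac{AP}{\lambda-\vartheta S}\ge a(1-D)(1+\eta S)\ge a(1-D+\eta S-\eta D).$$

Equation 9 and $s<\alpha$ give

$$\frac{B\,\mathbb E(1-z_2)_+}{\alpha-s}\ge a\rho^2D\Big(1+\frac s\alpha\Big)-2ae .$$

Because $\frac AH(\frac1\lambda+\frac1\alpha)=a\eta$, the two terms containing $\mathbb E|z_j-w_j|$ contribute at least $a\eta U(k)-2a\sqrt H\,e$. The terms containing $e_j$ contribute at least $4\sqrt H\,e$, which is at least $2a(1+\sqrt H)e$ and so cancels both errors.

Choose $k=\rho\sqrt{DH}\le\sqrt H$. Then $\eta k^2s=\rho^2Ds/\alpha$, and summing the contributions gives

$$\frac Fa\ge1+\eta+D(\rho^2-1-3\eta)+\rho\sqrt\eta\,\frac{2D^{3/2}}{\sqrt\alpha}.$$

The arithmetic-geometric mean inequality gives $2D^{3/2}/\sqrt\alpha\ge3D-\alpha$. After this substitution, the coefficient of $D$ vanishes by the definition of $\rho$. Hence $F\ge a(1+\eta-\alpha\rho\sqrt\eta)=1$, contradicting Equation 8. □

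### B.2 Summation and normalization

*Proof of Lemma 9.* Write $t=t(\nu)$ and $r=\mathbb E\,\mathrm{TV}(d^\pi,q_J)$. Discard indices of probability zero.

**Truncating the centers.** Let $\tilde q_j=q_j\wedge(\bar d/\zeta)$. The set $\{x:q_j(x)>\bar d(x)/\zeta\}$ has $\bar d$-mass at most $\zeta$. By the second part of the experiment, its expected $d^\pi$-mass given $J=j$ is at most $\zeta+t_j$. Thus

$$\mathbb E|(d^\pi-\tilde q_J)_+|\le r+\zeta+t.$$

By Equation 4, $\tilde q_J$ puts mass at most $\zeta$ on the jumps. With $Q=\mathbb E|(d^\circ-\tilde q_J)_+|$, we obtain

$$Q+\mathbb E\xi\le r+2\zeta+t,\qquad\mathbb E|(\tilde q_J-d^\circ)_+|\le Q+\mathbb E\xi.\tag{13}$$

The second inequality uses $|\tilde q_J|\le1$ and $|d^\circ|=1-\xi$.

**Summing over coordinates.** Let $N_0=\min(N,H)$, $\vartheta=N_0/H$, and $\lambda_0=1-1/N_0\ge1/2$. For vectors $y$ with entries in $[0,1]$, define the convex function

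$$\Psi(y)=\mathbb E\xi+\vartheta\,\mathbb E|(d^\circ-y)_+|+(1-\vartheta)\,\mathbb E\big|\big(d^\circ-(y\wedge\tilde q_J)\big)_+\big|.$$

It satisfies $\Psi(y)\ge\mathbb E|(d^\pi-y)_+|$.

Fix $\lambda\in(0,\lambda_0]$ and put $\alpha=1-\lambda$. Then $1/\alpha\le N_0$, so Lemma 8 applies. Equations 1 and 6, together with $\Lambda_H(N)^2\le\Lambda_H(2)^2\le3/H$, give

$$1+A+B\le c':=2-\Lambda_H(N)+9/H\le2 .$$

At coordinate $x$, let $(W,Z)=(W_x,d^\circ(x)/\bar d(x))$. Let $(W_j,Z_j)$ have its conditional law given $J=j$, and set $c_j=\tilde q_j(x)/\bar d(x)\le K$. Write $e_j(x)$ for the resulting discrepancy.

Given $J=j$, the first part of the experiment records $(x,u)$ with probability $\bar d(x)\Pr(W_j=u)$. The second records $(x,\text{not a jump},u)$ with probability $\bar d(x)\,\mathbb EZ_j\mathbf 1_{W_j=u}$. With Equations 4 and 5, this gives

$$\sum_x\bar d(x)e_j(x)\le4Kt_j+\zeta,\qquad\sum_x\mathbb E\big|d^\circ(x)-\bar d(x)W_x\big|\le(H-1)\mathbb E\xi+2\zeta .$$

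Multiply the conclusion of Lemma 8 by $\bar d(x)\Pr(J=j)$ and sum over $x$ and $j$. Using Equation 13 and $|\tilde q_j|\le1$, we obtain a vector $y$ with

$$\begin{aligned}\Psi(y)+\lambda(|y|-1)&\le(1+A+B)(Q+\mathbb E\xi)+2\zeta/H+4\sqrt H(4Kt+\zeta)\\&\le c'r+17\sqrt H(\zeta+Kt)=:C .\end{aligned}$$

By continuity, the minimum over $y$ is also at most $C$ when $\lambda=0$. The left side is continuous and convex in $y$, affine in $\lambda$, and both domains are compact and convex. The minimax theorem therefore gives a single $y$ with

$$\Psi(y)+\lambda_0(|y|-1)_+\le C.\tag{14}$$

**Normalizing.** If $|y|\le1$, add mass arbitrarily. This does not increase $\Psi$.

Otherwise choose $j$ with $\Pr(J=j)\ge1/N$. Since $|\tilde q_j|\le1$, we can remove mass $|y|-1$ from coordinates where $y>\tilde q_j$ without taking any of them below $\tilde q_j$. On the event $J=j$, the last term of $\Psi$ is unchanged. The increase in $\Psi$ per unit of mass removed is therefore at most

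$$1-\frac{1-\vartheta}N=\lambda_0+\frac1H\le\Big(1+\frac2H\Big)\lambda_0 .$$

In either case, Equation 14 gives a distribution $y_\nu$ with

$$\mathbb E\,\mathrm{TV}(d^\pi,y_\nu)\le\Psi(y_\nu)\le(1+2/H)\,C\le c_+r+18\sqrt H(\zeta+Kt).\qquad\square$$
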